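# Tests versus Stages in the Deterministic Search for One Hidden Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown graph on $n\ge k^3$ vertices has a vertex cover of size $k$. An edge group test tells whether a chosen set of vertices contains an edge. We ask whether a deterministic searcher can find one small cover more cheaply than all of them, and how many stages of parallel tests the saving costs. Learning all minimal covers of size at most $k$ takes $\Theta(k^2\log n)$ tests, with three stages or any larger number. For one cover we prove that $s$ stages require $\Omega((k+k^2/(s^2\log k))\log n)$ tests, even if the cover may have $\sqrt n$ vertices. For covers of size $O(k)$, and $s$ at least a constant times $\log^2k$, we attain this bound up to an additive $O(k^{1+\epsilon})$. Hence, if $\log n\ge k^\epsilon$, finding such a cover with the optimal $O(k\log n)$ tests takes $\Theta(\sqrt{k/\log k})$ stages. Both bounds on the number of tests extend to hypergraphs of fixed rank $r$, with $(k/s)^r$ in place of $(k/s)^2$. In graphs with $\log n\ge k^3$, and for $s\ge3$, even a minimum cover can be found with a number of tests that exceeds the lower bound only by a factor polylogarithmic in $k$.

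Keywords: edge group testing, hidden vertex cover, stages, adversary argument, crown reduction.

## 1 Background

In the complex model of group testing, a graph has a known set $V$ of $n$ vertices and an unknown set of edges. The searcher chooses *pools* $Q\subseteq V$ and learns whether $Q$ is *positive* (contains an edge) or *negative*. Tests are arranged in *stages*, and the pools of a stage may depend only on the answers from earlier stages. All logarithms have base 2.

Damaschke and Sheikh Muhammad [7] introduced the problem of learning hidden vertex covers in this model. They find all minimal covers of size at most $k$ in one stage with $O(k^3\log n)$ tests. They note the counting bound $\Omega(k\log(n/k))$ and ask how the exponent of $k$ depends on the number of stages. In the same paper they study ordinary group testing with an unknown number $d$ of defectives, where a deterministic searcher needs between $\Omega(\log d/\log\log d)$ and $O(\log d)$ stages to get by with $O(d\log n)$ tests.

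Their problem statement allows either one cover or all covers as the output. We separate the two tasks:

*Is one hidden vertex cover cheaper to find than all of them? If so, how much adaptivity does the saving require?*

With unlimited adaptivity, an edge can be found by $O(\log n)$ tests [2], so a greedy matching gives a cover of size $2k$ after $O(k\log n)$ tests. This method does not adapt well to few stages. Even finding one edge of a hidden star takes about $n^{1/s}$ deterministic tests in $s$ stages [3]; see also [11]. Strategies that learn the whole graph in few stages [1, 2] pay for every edge, and there may be about $kn$ edges. Bishnu et al. [4] give randomized algorithms for parameterized vertex cover and hitting set with related oracles.

The closest work concerns demand queries in bipartite graphs, where each query addresses the edges at a single vertex. Nisan [13] proved lower bounds for deterministic algorithms with few rounds. Mehra, Mukhopadhyay and Shah [12] improved them and showed that a constant-factor approximation of matching or vertex cover in $s$ rounds takes $\tilde\Theta(n^2/s^2)$ demand queries per round, hence $\tilde\Theta(n^2/s)$ in total. These bounds are in terms of $n$ and hide powers of $\log n$. We allow arbitrary pools, let $k$ be far smaller than $n$, and determine the coefficient of $\log n$ in the total number of tests. We know of no earlier multistage lower bound for this problem beyond counting.

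## 2 The Model and our Results

A hypergraph has *rank* $r$ if its edges are nonempty and have at most $r$ vertices. A *cover* is a set of vertices that meets every edge, and $\tau$ is the minimum size of a cover. We fix $r\ge2$ and $0<\epsilon<1/4$. Hidden constants may depend on both, and $k\le n$ is assumed to exceed a suitable constant. Strategies are deterministic. We count the tests of all stages together and do not charge for computation.

Define
$$T_r(n,k,s)=\left(k+\frac{(k/s)^r}{\log k}\right)\log n .$$
For inputs with $\tau\le k$ and $n\ge k^3$ we prove the following.

- Finding a cover of size at most $\sqrt n$ in $s$ stages needs $\Omega(T_r(n,k,s))$ tests (Theorem 3).

- If $s\ge c\log^2k$ for a suitable constant $c$, a cover of size $O(k)$ can be found with $O(T_r(n,k,s)+k^{1+\epsilon})$ tests (Theorem 8). This matches the lower bound whenever $\log n\ge k^\epsilon$ or $s\le k^{1-1/r-\epsilon}$.

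- Consequently, for $\log n\ge k^\epsilon$, a cover of size $O(k)$ can be found with $O(k\log n)$ tests in $\Theta(k^{1-1/r}/(\log k)^{1/r})$ stages and no fewer (Corollary 9).

- In graphs with $\log n\ge k^3$, a minimum cover can be found in $s\ge3$ stages with $O((k+(k/s)^2\log^7k)\log n)$ tests (Corollary 14).

- Learning all minimal covers of size at most $k$ in a graph takes $\Theta(k^2\log n)$ tests for every $s\ge3$ (Proposition 6).

Thus, for large $n$, one minimum cover is cheaper than all small covers by a factor of order $k$. The full saving takes roughly $\sqrt k$ stages, far more than the logarithmic number that suffices in ordinary group testing.

## 3 A Lower Bound for Finding One Cover

As in [13], our adversary makes large pools positive by spending a few cover vertices, and answers No to small pools. To obtain a factor $\log n$, it must continue until only a polynomially small fraction of the possible edges is left. By then the searcher might have confined these edges to a few small clusters, where small pools are effective. The adversary prevents this by always measuring pools within a densest part of what is left. Passing to such a part is a standard device in extremal graph theory.

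The adversary maintains two $r$-uniform hypergraphs on $V$. The hypergraph $G$ of *committed* edges is initially empty, and the hypergraph $H$ of *open* edges is initially complete. The invariant is:

> Every pool answered Yes contains an edge of $G$. No pool answered No contains an edge of $G$ or of $H$.

Let $h\ge2$ be a power of two, and put $\delta=1/\log h$ and $\rho=r-\delta$. Note that $h^\delta=2$ and $\rho\ge1$.

**Definition 1** *Let $e_H(U)$ be the number of edges of $H$ inside $U$. The* potential *of $H$ is*
$$\Phi(H)=\max_{\emptyset\ne U\subseteq V}\frac{r!\,e_H(U)}{|U|^\rho}.$$

**Lemma 2** *The adversary can answer any stage of $t$ pools, preserving the invariant, so that $\tau(G)$ grows by less than $2(r+1)h$ and $\log\Phi(H)$ falls by at most $9t/h^r$.*

**Proof.** Call the unanswered pools *pending*. Whenever a pending pool contains an edge of $G$, it is at once answered Yes.

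Before each move, choose a set $U$ attaining the current potential. The *core* of a pool $Q$ is the union of the edges of $H$ inside $Q\cap U$. The *weight* of $Q$ is the size of its core divided by $|U|$. Comparing $U$ with the core in Definition 1 shows that a pool of weight $x$ contains at most $x^\rho e_H(U)$ of the open edges inside $U$.

We run phases $i=0,\dots,\log h-1$ with thresholds $\theta=2^i/h\le1/2$. Phase $i$ continues as long as more than $t\,2^{-(r+1)(i+1)}$ pools are pending. It has two kinds of moves.

(a) If some pending pool has weight at most $\theta$, answer No and delete its $r$-subsets from $H$. The set $U$ keeps at least a fraction $1-\theta^\rho$ of its open edges. Hence $\log\Phi$ falls by at most $2\theta^\rho\le4\cdot2^{ri}/h^r$.

(b) Otherwise some $v\in U$ lies in the cores of more than a fraction $\theta$ of the pending pools. Add all edges of $H$ through $v$ to $G$. These pools become positive, $\tau(G)$ grows by at most 1, and $H$ is unchanged.

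Phase $i$ begins with at most $t\,2^{-(r+1)i}$ pending pools. So its moves (a) lower $\log\Phi$ by at most $4\cdot2^{-i}t/h^r$. Since $(1-\theta)^{1/\theta}\le1/2$, it has at most $(r+1)/\theta$ moves (b). Over all phases, $\log\Phi$ falls by at most $8t/h^r$, and $\tau(G)$ grows by at most $(r+1)(2h-2)$.

Now at most $t/h^{r+1}$ pools are pending. Choose a maximizing $U$ once more, and classify the open edges inside $U$ by the set of pending pools containing them. Replace $H$ by a largest class, which lowers $\log\Phi$ by at most $t/h^{r+1}$. Add one edge of this class to $G$, and answer Yes to exactly those pending pools that contain it. The other pending pools contain no edge of $G$ or of the new $H$. $\diamond$

**Theorem 3** *Let $n\ge k^2$. Any $s$-stage strategy that returns a cover of size at most $\sqrt n$ for every $r$-uniform hypergraph with $\tau\le k$ uses $\Omega(T_r(n,k,s))$ tests in the worst case.*

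**Proof.** Let $T$ be the worst-case number of tests. For a set $C$ of $k$ vertices, consider the hypergraph of all $r$-sets meeting $C$. Each of its covers of size at most $\sqrt n$ contains $C$. Hence $2^T\binom{\lfloor\sqrt n\rfloor}{k}\ge\binom nk$, which gives $T\ge(k/2)\log n$. This settles the case $k<4(r+1)s$.

Otherwise let $h$ be the largest power of two with $2(r+1)hs\le k$, and apply Lemma 2 in every stage. At the end $\tau(G)<k$. For each $e\in H$, the hypergraph $G+e$ agrees with all answers and has $\tau\le k$. The output must therefore cover $H$. It follows that every $U$ satisfies
$$r!\,e_H(U)\le\min\{|U|^r,\ r\sqrt n\,|U|^{r-1}\}\le(r\sqrt n)^\delta|U|^\rho .$$
So the final potential is at most $(r\sqrt n)^\delta$, whereas the initial potential is at least $(1-r^2/n)n^\delta$. Since $n$ is large and $\delta\ge1/\log n$, we obtain
$$\frac{9T}{h^r}\ge\delta\left(\tfrac12\log n-\log r\right)-\frac{2r^2}{n}\ge\frac{\log n}{3\log h}.$$
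Finally, $k/(4(r+1)s)<h\le k$. $\diamond$

The proof also works when a test may ask whether an arbitrary family of $r$-sets includes an edge. In particular it applies to bipartite independent set queries.

## 4 Some Tools, and the Cost of Learning All Covers

The first tool is the usual random construction of list-recoverable codes; see [10] for their use in group testing. Elements of the set $P$ below are called *points*. The *density* of $S\subseteq P$ is $|S|/|P|$.

**Lemma 4** *Let $\mathcal S$ be a family of subsets of $P$, each of density at most $p\le4^{-r}$. There are $m=\lceil4r\log n/\log(1/p)\rceil$ maps $g_1,\dots,g_m:V\to P$ such that, for all $S_1,\dots,S_m\in\mathcal S$, the* list
$$\{v\in V:\ g_j(v)\in S_j\text{ for at least }m/r\text{ indices }j\}$$
*has at most $4r\log|\mathcal S|/\log(1/p)$ members.*

**Proof.** Choose all values independently and uniformly. For fixed $S_1,\dots,S_m$, a vertex is on the list with probability at most $2^mp^{m/r}\le p^{m/(2r)}\le p^{m/(4r)}/n$. So some list has at least $\ell$ members with probability at most $|\mathcal S|^mp^{m\ell/(4r)}$. This is below 1 when $\ell$ exceeds the stated bound. $\diamond$

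If each $S_j$ meets the image $g_j(e)$ of every edge $e$, then the list is a cover, because some vertex of $e$ is mapped into $S_j$ for at least $m/r$ indices. Working with such images of a graph is a familiar idea [1, 4, 5].

We also need three standard search routines. The third is essentially due to De Bonis, Gąsieniec and Vaccaro [8].

**Lemma 5** *(i) For any integer $t\ge2$, a positive set of size $M$ in a hypergraph of rank $r$ can be reduced to a positive set of size at most $r$ in $O(1+\log M/\log t)$ stages of $O(t^r)$ tests each.*

*(ii) In ordinary group testing on $M$ items, $O(\log M)$ stages and $O(d\log M)$ tests suffice to find $d$ defectives, or all defectives if there are fewer.*

*(iii) Two stages and $O(d\log M)$ tests suffice to find all defectives or to establish that there are more than $d$.*

**Proof.** (i) Split the set into $2rt$ nearly equal parts, test all unions of $r$ parts, and continue with a positive union. This shrinks the set by a factor of at least $t$. When fewer than $2rt$ elements remain, test all subsets of size at most $r$.

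(ii) Repeatedly halve the current positive sets and keep $d$ positive halves, or all if there are fewer.

(iii) Use Lemma 4 with $4^rd$ points and the family of sets of at most $d$ points. Test the preimage of every point under every map. Either some map has more than $d$ positive points, or a list of $O(d)$ items contains all defectives. In the latter case test these items individually. $\diamond$

**Proposition 6** *Let $n\ge k^3$ and $s\ge3$. Learning all minimal vertex covers of size at most $k$ of a hidden graph in $s$ stages takes $\Theta(k^2\log n)$ tests.*

**Proof.** For the lower bound, let $t=\lfloor k/2\rfloor$. Fix $t$ centers, and join each to $t$ leaves chosen from its own set of $\lfloor n/t\rfloor-1$ candidates. This gives at least $n^{t^2/3}$ graphs. The leaves of one star together with the other centers form a minimal cover of size at most $k$. Hence all these graphs require different outputs.

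For the upper bound, use Lemma 4 with $r=2$, with $16k$ points, and with the family of sets of at most $k$ points. For each map, test the preimages of all sets of one or two points. The answers determine a set of at most $k$ points meeting all images of edges, or show that $\tau>k$. Thus stage 1 yields a cover $K$ of size $O(k)$.

Now test all pairs in $K$. For each $v\in K$, apply Lemma 5(iii) with $d=k$ to the neighbors of $v$ in the independent set $V\setminus K$. Vertices found to have more than $k$ neighbors belong to every cover of size at most $k$, and all edges avoiding these vertices are known. $\diamond$

## 5 A Matching Strategy for Covers of Size O(k)

Let $\sigma\ge\log^2k$. We aim at $O(\sigma)$ stages. By Lemma 4 it suffices to find sparse covers of $O(\log n/\log k)$ images of the hypergraph, each on $k^{O(1)}$ points.

Random pools of density $1/q$ would need about $q^r\log k$ tests to reach all $r$-tuples of points. We use affine hyperplanes, of which $O(q^r)$ suffice, and retest the positive ones after deleting some points. The geometry ensures that the unresolved pools are concentrated on only a small fraction of the points, which we can afford to delete as well.

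Choose a prime $q$ between $\max\{k/\sigma,(k\log k)^{1/r}\}$ and twice this number. Put
$$D=\lfloor q^{1/(2r)}\rfloor,\quad P=\mathbb F_q^r\times\{1,\dots,D\},\quad \lambda=\lceil3\log|P|\rceil,\quad h=\min\{k,\lceil q^r/k^\epsilon\rceil\}.$$
For large $k$ these choices give
$$\lambda=\Theta(\log k),\qquad \lambda^2\le q\le 2k/\log^2k,\qquad q\log k\le h\le2q^r/k^\epsilon. \tag{1}$$

**Lemma 7** *There are a family $\mathcal S$ of $2^{O(k\log k)}$ subsets of $P$, each of density $O((\log k)/D)$, and a strategy with $O(h/q)$ stages and $O(q^r)$ tests, with the following property. For every hidden hypergraph of rank $r$ on $P$, the strategy returns either $h$ disjoint positive sets or a cover belonging to $\mathcal S$.*

**Proof.** A *coarse pool* is a set $E\times\{1,\dots,D\}$, where $E$ is an affine hyperplane of $\mathbb F_q^r$. Its *fine pools* are the sets $E\times J$ with $|J|=r$. There are at most $2q^r$ coarse pools, and each has at most $D^r\le\sqrt q$ fine pools. Every set of at most $r$ points lies in a coarse pool, and within any such coarse pool it lies in a fine pool.

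We maintain a set $Z$ of deleted points and a family $\mathcal A$ of pools, such that every edge disjoint from $Z$ lies in a member of $\mathcal A$. Deleted points are omitted from all tests. Initially $Z$ is empty and $\mathcal A$ consists of all coarse pools.

An *epoch*, described below, removes at least half of $\mathcal A$. We run epochs while $|\mathcal A|\ge q^{r-1/2}$. Then we replace the remaining pools by their fine pools, and run epochs while $|\mathcal A|\ge q\lambda$. Finally we delete all points of the remaining pools, so that $Z$ is a cover. There are $O(\log k)$ epochs, and the sizes of $\mathcal A$ at their starts sum to at most $6q^r$.

*Preparing an epoch.* Let $A=|\mathcal A|\ge q\lambda$, and let $p(v)$ be the fraction of pools in $\mathcal A$ that contain the point $v$. Partition $\mathcal A$ into groups of between $q\lambda$ and $2q\lambda$ pools. The *load* of $v$ in a group $\Gamma$ is the number of pools of $\Gamma$ containing $v$. We choose the partition so that every load lies between
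$$p(v)|\Gamma|/2-\lambda\quad\text{and}\quad2p(v)|\Gamma|+\lambda. \tag{2}$$
Such a partition exists. In a random partition, a load $X$ with mean $\mu$ satisfies $\mathbb E\,2^X\le e^\mu$ and $\mathbb E\,2^{-X}\le e^{-\mu/2}$, because expectations of convex functions are no larger without replacement than with replacement [9]. By Markov's inequality each bound in (2) fails with probability at most $2^{-\lambda}\le|P|^{-3}$, and there are at most $2|P|^2$ bounds.

Call a point *crowded* if its load in the first group is at least $9\lambda$, and delete all crowded points. By (2), a crowded point has $p(v)\ge2/q$. Every other point has $p(v)<20/q$, and hence load at most $81\lambda$ in every group.

*Running an epoch.* In each *round*, test all pools of $B=\lceil q^r/(h\lambda)\rceil$ unfinished groups, or of all unfinished groups if there are fewer. A group is *finished* when at least half of its pools test negative, and these pools then leave $\mathcal A$. The epoch ends when all groups are finished.

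If some tested group stays unfinished, choose one such group. Apply Lemma 5(i) with $t=\lceil k^{\epsilon/(2r)}\rceil$ to all its positive pools in parallel. In $O(1)$ stages this gives more than $q\lambda/2$ positive sets, counted with multiplicity, each consisting of at most $r$ undeleted points. No point lies in more than $81\lambda$ of them. So we can greedily select at least $q/(162r)$ disjoint ones. Record these sets and delete their points. The whole strategy stops as soon as $h$ sets are recorded.

*Cost.* Only $O(h/q)$ rounds record sets. Every other round finishes $B$ groups or ends an epoch. By (1), the number of these other rounds is at most $6q^r/(q\lambda B)+O(\log k)=O(h/q)$. A round uses $O(q\lambda B+q\lambda k^{\epsilon/2})$ tests. The total is therefore $O(q^r+h\lambda k^{\epsilon/2})=O(q^r)$.

*Density of the cover.* A coarse pool has density $1/q$, and two distinct coarse pools intersect in density at most $1/q^2$. Thus, in an epoch with coarse pools, the number of pools through a random point has mean $A/q$ and variance at most $A/q$. By Chebyshev's inequality the crowded points have density at most $q/A\le q^{-1/2}\le1/D$.

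A fine pool has density $r/(qD)$. So in an epoch with fine pools, Markov's inequality bounds the density of crowded points by $r/(2D)$. The pools deleted at the end have total density at most $r\lambda/D$. The fewer than $rh$ recorded points have density $O(1/D)$. Altogether $Z$ has density $O((\log k)/D)$.

*Number of possible covers.* The set $Z$ is determined by the recorded points, the first group of each epoch, and the pools deleted at the end. A point or pool is specified by $O(\log k)$ bits. By (1), $Z$ is specified by $O(h\log k+q\log^3k)=O(k\log k)$ bits. Let $\mathcal S$ be the family of all covers that the strategy can return. $\diamond$

Lemma 7 stops after $h$ disjoint positive sets, although there may be $k$. We therefore carry the disjoint sets found in one image over to all later images.

**Theorem 8** *For $\sigma\ge\log^2k$, there is a strategy with $O(\sigma)$ stages and $O(T_r(n,k,\sigma)+k^{1+\epsilon})$ tests that, for any hidden hypergraph of rank $r$, returns a cover of size $O(k)$ or correctly reports that $\tau>k$.*

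**Proof.** Apply Lemma 4 to the family of all sets $S\cup R$, where $S\in\mathcal S$ and $R$ consists of at most $rk$ points. This family has $2^{O(k\log k)}$ members, each of density at most $p=k^{-1/(4r^2)}$. We get $m=O(\log n/\log k)$ maps whose lists have size $O(k)$.

We maintain a family $\mathcal X$ of disjoint positive subsets of $V$, initially empty. If ever $|\mathcal X|>k$, we report $\tau>k$. A *run* for a map $g$ has two steps.

1. For each $X\in\mathcal X$, find a set $R_X$ of at most $r$ points such that $X\cap g^{-1}(R_X)$ is positive. To do so, apply Lemma 5(i) with $t=2$ to the images of the edges inside $X$. Let $R$ be the union of the sets $R_X$.

2. Apply Lemma 7 to the hypergraph of those images $g(e)$ that avoid $R$. A pool $Q\subseteq P$ is simulated by $g^{-1}(Q\setminus R)$.

A run takes $O(\log k+h/q)=O(h/q)$ stages and $O(k\log k+q^r)=O(q^r)$ tests.

The run *succeeds* if step 2 returns a cover $S$. Then $S\cup R$ meets the image of every edge. Otherwise step 2 returns disjoint positive sets $F_1,\dots,F_h$. In that case the sets $X\cap g^{-1}(R_X)$ and $g^{-1}(F_i\setminus R)$ are $|\mathcal X|+h$ disjoint positive subsets of $V$.

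Divide the maps into at most $\lceil k/h\rceil$ batches of size at most $\lceil mh/k\rceil$. Process the batches in turn, performing the runs of a batch in parallel. If some run fails, replace $\mathcal X$ by the larger family from one failed run and repeat the batch. There are at most $k/h$ repetitions in total. When all batches have succeeded, the list from Lemma 4 is a cover of size $O(k)$.

We execute $O(k/h)$ batches, and hence $O(k/q)=O(\sigma)$ stages. There are $O(m+k/h)$ runs. Since $q^rk/h\le\max\{q^r,k^{1+\epsilon}\}$, they use $O(q^rm+k^{1+\epsilon})$ tests. Finally, $q^rm=O(T_r(n,k,\sigma))$. $\diamond$

**Corollary 9** *Let $\log n\ge k^\epsilon$. The number of stages necessary and sufficient to find a cover of size $O(k)$ with $O(k\log n)$ tests, in hypergraphs of rank $r$ with $\tau\le k$, is*
$$\Theta\!\left(k^{1-1/r}/(\log k)^{1/r}\right).$$
*For graphs this is $\Theta(\sqrt{k/\log k})$.*

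**Proof.** Theorem 3 forces $(k/s)^r=O(k\log k)$. For the converse, use Theorem 8 with $\sigma=k/(k\log k)^{1/r}$. $\diamond$

The strategy does not need $k$ in advance. Double a guess for $k$ whenever it reports $\tau>k$. Both tests and stages form geometric sums, so the bounds hold with $\tau$ in place of $k$. In ordinary group testing, knowing the number of defectives reduces the number of stages to a constant [7, 8]. Here the corresponding knowledge saves at most a constant factor.

## 6 Finding a Minimum Vertex Cover

We return to graphs with $\tau\le k$. Let $1\le\sigma\le\sqrt{k\log k}$ and $b=\lceil k/\sigma\rceil$. Apply Theorem 8 with parameter $\sigma\log^2k$ to get a cover $K$ of size $O(k)$, and test all pairs in $K$. Only the edges between $K$ and the independent set $I=V\setminus K$ remain unknown.

To *force* a set of vertices means to put it into the solution and delete it from the graph and from $K$. We do so only when some minimum cover of the current graph contains the set. Our goal is to force vertices until we can afford to learn the entire remaining graph.

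A vertex $v\in K$ is a *neighbor* of a set $X\subseteq I$ if $X\cup\{v\}$ is positive, which one test decides. A set without neighbors is *isolated*. We use the crown reduction of Chor, Fellows and Juedes [6], applied to sets instead of single vertices.

**Lemma 10 (crown rule)** *Consider a family of disjoint subsets of $I$. Suppose that some nonempty subfamily of non-isolated sets has at most as many neighbors as members. Then the neighbors of a minimal such subfamily may be forced. If there is no such subfamily, the non-isolated sets can be assigned distinct neighbors.*

**Proof.** Let $N$ be the set of neighbors of the minimal subfamily, and let $J$ be the union of its members. By minimality and Hall's theorem, $N$ is perfectly matched to the subfamily. So the graph has a matching of $N$ into $J$, and every cover has at least $|N|$ vertices in $N\cup J$. Replacing these vertices by $N$ gives a cover again. The last assertion is Hall's theorem. $\diamond$

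Several vertices of $K$ can usefully share a pool only if they are independent. Put $\alpha=\lceil|K|/b\rceil=O(\sigma)$, and remove independent sets of size $\alpha$ from $K$ as long as possible. This splits $K$ into two parts. The part $K_1$ is a union of at most $b$ independent sets, and the part $K_2$ has no independent set of size $\alpha$. We treat them in turn.

**Lemma 11** *With $O(\sigma\log^2k)$ stages and $O((k+b^2\log k)\log n+k^3\log k)$ tests, we can force some vertices and find a set $W\subseteq I$ of size $O(k^3)$ such that no remaining edge joins $K_1$ to $I\setminus W$.*

**Proof.** Use Lemma 4 with $k^4$ points and the family of sets of at most $k^3$ points. This gives $m=O(\log n/\log k)$ maps whose lists have size $O(k^3)$. Divide the maps into at most $\lceil\sigma\rceil$ batches of size at most $\lceil m/\sigma\rceil$.

Throughout, we maintain a family $\mathcal X$ of disjoint subsets of $I$, initially empty. Its members have distinct neighbors in $K$, called their *leaders*. At the start of each batch, partition what remains of $K_1$ into at most $b$ independent *blocks*. Repeat the following iteration until no nonempty block is left.

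1. For each map $g$ of the batch and each $X\in\mathcal X$, find by binary search a point $y$ such that $X_g=X\cap g^{-1}(y)$ is adjacent to the leader of $X$. This step is performed only at the start of a batch and after case 4(a).

2. For each $g$, let $I_g=I\setminus\bigcup_{X\in\mathcal X}X_g$. For each block $Y$, use Lemma 5(ii) to find $b$ points $y$ such that $I_g\cap g^{-1}(y)$ has a neighbor in $Y$, or all such points if there are fewer. Discard every block that yields fewer than $b$ points for all maps of the batch. Let $z$ blocks remain.

3. For each remaining block $Y$, fix a map $g$ that yielded $b$ points. The corresponding $b$ sets and the sets $X_g$ form a disjoint family $\mathcal X_Y$. Test all members of these families against all vertices of $K$. Apply the crown rule until it applies to none of the families. Let $f$ vertices be forced in this step.

4. (a) If some remaining block $Y$ lost no vertex in step 3, replace $\mathcal X$ by the non-isolated members of $\mathcal X_Y$, with leaders from Lemma 10.
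   (b) Otherwise remove from $\mathcal X$ the sets whose leaders were forced. If moreover $z\le b/2$, split every block into two nearly equal halves.

There are never more than $b$ blocks. Let $\pi$ be $|\mathcal X|$ plus twice the number of vertices forced so far. Since leaders are distinct, $\pi=O(k)$.

In case (a), $|\mathcal X|$ changes by at least $b-f$, so $\pi$ grows by at least $b$. In case (b), every block lost a vertex, so $\pi$ grows by at least $f\ge z$. Thus every iteration without splitting raises $\pi$ by at least $b/2$, and all batches together have $O(\sigma)$ such iterations. An iteration with splitting at least halves the largest block size, so each batch has $O(\log k)$ of those. In total there are $O(\sigma\log k)$ iterations, each of $O(\log k)$ stages.

Step 1 is performed $O(\sigma)$ times and costs $O((m+\sigma)k\log k)$ tests in all. Step 2 costs $O((m+\sigma)b^2\log^2k)$ tests in all. Step 3 costs $O(bk^2)$ tests per iteration. These sum to the stated bound.

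For each map $g$, let $S_g$ consist of all points found for $g$ in steps 1 and 2. Its size is $O((\sigma+\log k)(k+b^2))$, which is at most $k^3$. When a block is discarded, every vertex of $I$ adjacent to it is mapped into $S_g$, for each $g$ in the batch. Every vertex of $K_1$ that is never forced belongs to a discarded block in every batch. Hence its neighbors in $I$ are on the list defined by the sets $S_g$. Let $W$ be the part of this list in $I$. $\diamond$

The vertices of $K_2$ will be tested one at a time. Letting each of them find up to $\alpha$ neighbors separately would cost $O(\alpha k\log n)$ tests. Instead we discover the names of the neighbors letter by letter and share the discoveries. The analysis uses heavy and light children in the manner of Sleator and Tarjan [14].

**Lemma 12** *With $O(\sigma\log^3k)$ further stages and $O(k\log n+k^4)$ further tests, we can force some vertices and learn all remaining edges between $K_2$ and $I'=I\setminus W$.*

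**Proof.** We may assume $\alpha\ge2$, as otherwise $K_2$ is empty. Let $C$ be any minimum cover. Replacing $C\cap I'$ by the independent set $K_2\setminus C$ gives a cover, so $|C\cap I'|\le|K_2\setminus C|<\alpha$. Hence any vertex with at least $\alpha$ neighbors in $I'$ may be forced.

Name the vertices of $I'$ by distinct words of length $L=\lceil\alpha\log k\rceil$ over $\lceil n^{1/L}\rceil$ letters. A *cell of level $\ell$* consists of all vertices with a given prefix of length $\ell$. Its *children* are the cells of level $\ell+1$ inside it. A vertex of $K_2$ is *overfull* on a level if it is adjacent to at least $\alpha$ cells of that level.

After processing a level, we will know all its non-isolated cells and their neighbors. There will be at most $|K|$ such cells, and no remaining vertex will be overfull. This is immediate on level 0. On level $L$ the cells are single vertices, so all remaining edges are then known.

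*Processing the next level.* Run rounds $i=0,\dots,\lceil\log|K|\rceil$. For each non-isolated cell $X$ of the previous level, let $X^-$ be $X$ without the children found in earlier rounds. Test $X^-$ against all vertices of $K_2$. Appoint $2^i$ of its neighbors, or all if there are fewer, as *readers* of $X$.

Each reader $v$ now solves one group testing problem. The items are the children, not yet found, of all cells for which $v$ was just appointed. The defectives are the $d\ge1$ items adjacent to $v$. Apply Lemma 5(iii) with guesses $1,2,4,\dots$, up to the first guess that is at least $\alpha$. Either all $d$ children are found, or $v$ is shown to be overfull and is forced. This takes $O(\log k)$ stages and $O(\min\{d,\alpha\})$ *units*, where a unit is $\log k+(\log n)/L$ tests.

In the last round all remaining neighbors of $X^-$ are readers, so all non-isolated children are found. Test the $O(\alpha k\log k)$ children found against $K_2$, force all overfull vertices, and apply the crown rule exhaustively. By Lemma 10, at most $|K|$ non-isolated cells remain.

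All levels together take $O(L\log^2k)=O(\sigma\log^3k)$ stages. The tests not made by readers number $O(L\alpha k^2\log k)=O(k^4)$. It remains to show that the readers use $O(Lk)$ units, which is $O(k\log n+Lk\log k)$ tests.

*The work of the readers.* A vertex takes part in at most one level on which it is overfull. There it reads fewer than $\alpha$ cells and uses $O(\alpha\log k)$ units. All other work amounts to $O(1)$ units per pair $(v,X')$ in which a reader $v$, not overfull on that level, finds the child $X'$.

For each $v\in K_2$, take the last level on which $v$ is not overfull, and mark one edge from $v$ into each adjacent cell of that level. This marks $O(\alpha k)$ edges. In each cell, call one child with the most marked edges *heavy*, and the other children *light*. A light child has at most half the marked edges of its parent, so a marked edge ends in only $O(\log k)$ light cells. For every pair $(v,X')$, some marked edge from $v$ ends in $X'$. Hence there are $O(\alpha k\log k)$ pairs with a light child.

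The heavy child of a cell $X$ is found in at most one round $i$, by at most $2^i$ readers. The cases with $i=0$ contribute $O(Lk)$ pairs in total. If $i>0$, then $X$ had exactly $2^{i-1}$ readers in round $i-1$, since otherwise no neighbor of $X^-$ would be left. Each of these readers was overfull or found a light child of $X$. Charging two pairs to each of them bounds the remaining pairs by $O(\alpha k+\alpha k\log k)=O(Lk)$. $\diamond$

After Lemmas 11 and 12, we test all $O(k^4)$ pairs between $K$ and $W$. The remaining graph is then completely known. A minimum cover of it, together with the forced vertices, is a minimum cover of the hidden graph. We have proved:

**Theorem 13** *For $1\le\sigma\le\sqrt{k\log k}$, a minimum vertex cover of a hidden graph with $\tau\le k$ can be found in $O(\sigma\log^3k)$ stages with*
$$O\big((k+(k/\sigma)^2\log k)\log n+k^4\big)$$
*tests.* $\diamond$

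**Corollary 14** *Let $\log n\ge k^3$ and $s\ge3$. A minimum vertex cover of a hidden graph with $\tau\le k$ can be found in $s$ stages with $O((k+(k/s)^2\log^7k)\log n)$ tests. To find one with $O(k\log n)$ tests, $\Omega(\sqrt{k/\log k})$ stages are necessary and $O(\sqrt k\log^{3.5}k)$ stages are sufficient.*

**Proof.** Let $c$ be a large constant. For $s<c\log^3k$, use Proposition 6. Otherwise use Theorem 13 with $\sigma=\min\{s/(c\log^3k),\sqrt{k\log k}\}$, and note that $k^4\le k\log n$. The lower bound follows from Theorem 3. $\diamond$

## 7 Some Discussion and Open Questions

Some additive term is unavoidable in Theorem 13. Take a clique on $k+2$ known vertices with one unknown edge removed. Its only cover of size $k$ is the complement of the missing edge. Only pools containing exactly two clique vertices are informative, so $\Omega(k^2)$ tests are needed even with full adaptivity. We do not know whether $k^4$ can be lowered to $k^2$, or whether minimum covers obey the bound of Theorem 3 up to a constant factor for large $n$.

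For covers of size $O(k)$, two ranges are not settled up to constant factors. One is $s<c\log^2k$. The other has $\log n=k^{o(1)}$ and $s$ close to or above $k^{1-1/r}$, where the term $k^{1+\epsilon}$ matters. That term comes from locating edges within a constant number of stages in Lemma 7, and it may be an artifact of our method.

Finally, the maps in Lemma 4 and the partitions in Lemma 7 come from existence proofs. It remains open whether explicit, efficiently computable strategies achieve the same bounds.

## References

[1] H. Abasi, N.H. Bshouty, On learning graphs with edge-detecting queries, arXiv:1803.10639.

[2] D. Angluin, J. Chen, Learning a hidden graph using $O(\log n)$ queries per edge, *J. Computer and System Sciences* 74 (2008) 546–556.

[3] S. Assadi, D. Chakrabarty, S. Khanna, Graph connectivity and single element recovery via linear and OR queries, arXiv:2007.06098.

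[4] A. Bishnu, A. Ghosh, S. Kolay, G. Mishra, S. Saurabh, Parameterized query complexity of hitting set using stability of sunflowers, *ISAAC 2018*, *LIPIcs* 123, 25:1–25:12.

[5] R. Chitnis, G. Cormode, H. Esfandiari, M. Hajiaghayi, A. McGregor, M. Monemizadeh, S. Vorotnikova, Kernelization via sampling with applications to finding matchings and related problems in dynamic graph streams, *SODA 2016*, 1326–1344.

[6] B. Chor, M. Fellows, D. Juedes, Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps, *WG 2004*, *LNCS* 3353, 257–269.

[7] P. Damaschke, A. Sheikh Muhammad, Competitive group testing and learning hidden vertex covers with minimum adaptivity, *Discrete Mathematics, Algorithms and Applications* 2 (2010), doi:10.1142/S179383091000067X.

[8] A. De Bonis, L. Gąsieniec, U. Vaccaro, Optimal two-stage algorithms for group testing problems, *SIAM J. Computing* 34 (2005) 1253–1270.

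[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. American Statistical Association* 58 (1963) 13–30.

[10] P. Indyk, H.Q. Ngo, A. Rudra, Efficiently decodable non-adaptive group testing, *SODA 2010*, 1126–1142.

[11] R. Kupfer, N. Nisan, Finding a hidden edge, arXiv:2207.02344.

[12] S. Mehra, S. Mukhopadhyay, V. Shah, Bipartite matching with few rounds of demand queries, arXiv:2610.18777.

[13] N. Nisan, The demand query model for bipartite matching, *SODA 2021*; arXiv:1906.04213.

[14] D.D. Sleator, R.E. Tarjan, A data structure for dynamic trees, *J. Computer and System Sciences* 26 (1983) 362–391.
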